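# CORE EQUIVALENCE IN MARKOV TEMPORAL ELECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Markov temporal election, each decision affects which alternatives come next. The *continuation Core* requires that no coalition can block at any state, with shares that are updated as the election unfolds. It is known to contain the Nash-welfare optimum. We ask what else it contains, and prove core equivalence theorems for a fixed, finite electorate. Every decision problem with positive utilities can be scheduled over two rounds, without changing the attainable utilities, so that only the Nash profile remains stable. Collapse to the Nash profile also occurs without a designer. In random elections with $n$ voters and $m$ final states, the continuation Core shrinks to it at the exact rate $m^{-1/n}$, while the ordinary fractional Core does not shrink. If deviations by a factor $1+\delta$ are tolerated, the exact rate is $m^{-1/n}+\delta^{1/(n+1)}$. Thus, a variety of contingencies does for public decisions what a large number of traders does for markets.

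## 1 INTRODUCTION

The fractional Core is a standard notion of proportionality for randomized collective decisions. It contains the outcome that maximizes Nash welfare, which is a Lindahl equilibrium with equal budgets (Fain et al., 2016), and it typically contains much more. In an exchange economy, the gap between core and equilibrium closes when the traders are replicated. For public decisions, replication achieves nothing: a blocking coalition may as well include all copies of its members, so the fractional Core stays the same.

Anonymous (2027) recently extended the fractional Core to *Markov temporal elections*, in which decisions drive a state process. That paper shows that population shares cannot always be honored at later states. It instead makes a voter's claim proportional to the ratio of her continuation utility to her ex-ante utility. The policies that are unblocked at every state under these claims form the *continuation Core*, and a suitably completed Nash-optimal policy is one of them.

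The continuation Core therefore lies between the Nash optimum and the fractional Core. One might expect it to be almost as large as the latter, since every policy is judged by claims computed from that same policy. This suggests a converse question: *which outcomes other than the Nash optimum can withstand their own continuation claims?* We show that, in several precise senses, none can.

**Contributions.** We obtain two groups of results.

**Exact equivalence under rescheduling (Section 3).** Every positive polytope is the attainable set of a two-round election whose continuation Core is exactly the Nash profile. For each Pareto-optimal vertex, we give a formula for the largest deviation that a schedule can force. We also show that rare contingencies suffice to collapse the continuation Core of any election.

**A limit theorem with a tight rate (Section 4).** We consider elections with a random final round and arbitrary earlier rounds. They include the cardinal-utility generator of Anonymous (2027) as its width grows. We determine the radius of the exact and approximate continuation Cores up to constant factors.

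**Related work.** The closest work is Anonymous (2027), which proves the two inclusions above and derives the claim rule from welfare and axiomatic arguments. We take that rule as given and derive Nash optimality from stability.

*Core equivalence.* The classical theorems need many agents (Debreu & Scarf, 1963; Aumann, 1964), and the rate of Debreu (1975) is measured in their number. With public goods, Lindahl equilibria lie in the core (Foley, 1970), but equivalence fails even for a continuum of agents (Muench, 1972). It has been recovered by restricting preferences (Conley, 1994) or by changing how replicated coalitions block (Florenzano & del Mercato, 2006). Our results hold for as few as two voters with linear utilities.

*Sequential cores.* Gale (1978), Becker & Chakrabarti (1995), and Predtetchinski et al. (2002) refine the core of a private-goods economy by allowing blocking at later dates. There, a coalition's power comes from the resources it holds. We know of no earlier convergence rate in the number of states for a fixed set of agents.

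*Equivalent representations.* Testing a solution on all extensive forms of one problem follows the invariance principle of Kohlberg & Mertens (1986). Gul & Pesendorfer (2020) compare markets that share a bargaining set, and relate Lindahl equilibria to Nash solutions with shifted disagreement points. Our advance payments are similar shifts. The duality used in Theorem 3.2 is the gain–loss duality of Bernardo & Ledoit (2000).

## 2 THE CONTINUATION CORE

We use the cardinal model of Anonymous (2027). There are voters $N=\{1,\dots,n\}$, with $n\ge2$, and $H$ rounds. Each round has finitely many states, and each state has finitely many alternatives. An alternative pays a utility vector in $\mathbb R^n_{\ge0}$ and determines the distribution of the next state. An artificial state $z_0$ draws the first state. A *policy* chooses a lottery over alternatives at every state.

Let $V^\pi(z)$ be the expected total utility vector from state $z$ onward, and let $U(\pi)=V^\pi(z_0)$ be the *profile* of $\pi$. The vectors attainable from $z$ form a polytope $\mathcal U(z)$. We assume that the *attainable set* $\mathcal U=\mathcal U(z_0)$ contains a positive vector. For $u>0$, write $w(u)=(1/u_i)_{i\in N}$. The *Nash profile* $u^*$ is the unique maximizer of $\sum_i\log u_i$ on $\mathcal U$. With $w^*=w(u^*)$, it is characterized by

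$$w^*\cdot(x-u^*)\le0\qquad\text{for all }x\in\mathcal U. \tag{1}$$

Fix a policy with profile $u>0$ and a state $z$, and put $w=w(u)$ and $v=V^\pi(z)$. The canonical share of a coalition $S\subseteq N$ is

$$\alpha_z(S)=\frac{\sum_{i\in S}w_iv_i}{w\cdot v},$$

or zero if $v=0$. At $z_0$ it equals $|S|/n$. A nonempty coalition $S$ *blocks* at $z$ if some $x\in\mathcal U(z)$ satisfies $\alpha_z(S)x_i\ge v_i$ for all $i\in S$, with at least one strict inequality. For $v\ne0$, the *deviation ratio* is

$$\mathrm{Dev}_z(\pi)=\max_{\varnothing\ne S\subseteq\{i:v_i>0\}}\ \max_{x\in\mathcal U(z)}\ \alpha_z(S)\min_{i\in S}\frac{x_i}{v_i}.$$

**Definition 2.1.** The *continuation Core* $\mathcal C$ is the set of positive profiles of policies that are blocked at no state. For $\delta\ge0$, $\mathcal C_\delta$ is the set of positive profiles of policies with $\mathrm{Dev}_z\le1+\delta$ wherever this ratio is defined. The *fractional Core* $\mathcal F$ is the set of positive profiles with $\mathrm{Dev}_{z_0}=1$.

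We use three results of Anonymous (2027), namely its Lemma D.3, Theorem 6.1, and Theorem 5.1.

- **(F1)** If $\lambda>0$ and $\pi$ maximizes $\lambda\cdot U$, then $V^\pi(z)$ maximizes $\lambda\cdot x$ on $\mathcal U(z)$ at every state reached with positive probability. Changing $\pi$ at the other states makes this hold everywhere. Such a policy is called *$\lambda$-tight*.
- **(F2)** $\mathrm{Dev}_z(\pi)\le\max_{x\in\mathcal U(z)}(w\cdot x)/(w\cdot v)$.
- **(F3)** $u^*\in\mathcal C$.

Hence $\{u^*\}\subseteq\mathcal C\subseteq\mathcal C_0\subseteq\mathcal F$. We say that $\lambda$ *supports* $u$ if $u$ maximizes $\lambda\cdot x$ on $\mathcal U$. Every profile in $\mathcal C$ is Pareto optimal, and every Pareto-optimal point of a polytope is supported by some $\lambda>0$. Throughout, $\|\cdot\|$ is the maximum norm and $e_i$ is the $i$th unit vector.

## 3 WHY ONLY THE NASH PROFILE SURVIVES RESCHEDULING

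The fractional Core depends only on $\mathcal U$. The continuation Core also depends on when utilities are paid. Suppose that two voters choose between $(3,3)$ and $(6,2)$, selecting the latter with probability $s$. Every such lottery is in the fractional Core. Now pay $(2,2)$ in a first round, and let the voters choose between $(1,1)$ and $(4,0)$ in a second. The attainable set is unchanged. However, voter 1 blocks in the second round whenever $s<1$, because then $3/(3+3s)>1/(3-s)$. Only the Nash profile $(6,2)$ remains. Our first result shows that such a schedule always exists.

**Theorem 3.1.** *For every polytope $\mathcal U\subset\mathbb R^n_{>0}$, there is an election with two rounds, deterministic transitions, and attainable set $\mathcal U$ in which $\mathcal C=\mathcal C_0=\{u^*\}$. In this election, every $u\in\mathcal C_\delta$ satisfies $\prod_i(u_i^*/u_i)^{1/n}\le1+\delta$.*

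*Proof sketch.* The first round selects a vertex, and the second offers to amend it to $u^*$. Almost all utility common to the two outcomes is paid in advance. The voters who gain from the amendment can then block whenever their total relative gain exceeds the total relative loss of the others. The full argument is in Appendix A.1.

By (F3), no other profile can be singled out in this way. To measure how unstable the other profiles are, fix $\mathcal U$ and a Pareto-optimal $u$, and define

$$D(u)=\sup_{\mathcal E}\ \inf_{\pi:U(\pi)=u}\ \max_z\mathrm{Dev}_z(\pi),\qquad \kappa(u)=\min_{\lambda>0\text{ supporting }u}\ \frac{\max_i\lambda_iu_i}{\min_i\lambda_iu_i},$$

where $\mathcal E$ ranges over all elections with attainable set $\mathcal U$. The number $\lambda_iu_i$ is the budget that voter $i$ would need in order to buy $u_i$ at price $\lambda_i$. Thus $\kappa(u)$ is the least budget inequality that explains $u$. Let $\mathrm{PF}(u)=\max_{x\in\mathcal U}w(u)\cdot x/n$ be the proportional-fairness ratio (Ebadian et al., 2024).

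**Theorem 3.2.** *Let $u$ be a Pareto-optimal point of a polytope $\mathcal U\subset\mathbb R^n_{>0}$. Then $\mathrm{PF}(u)\le D(u)\le\kappa(u)$. If $u$ is a vertex, then $D(u)=\kappa(u)$.*

The proof is in Appendix A.2. Anonymous (2027) uses $\mathrm{PF}$ as a conservative upper bound on deviations at the initial state. Once all schedules are considered, it becomes a lower bound, and it can be far too small. If $\mathcal U$ is the segment from $u=(1,1)$ to $(2,1-\epsilon)$, then $u\in\mathcal F$ and $\mathrm{PF}(u)<3/2$, but $D(u)=1/\epsilon$.

These theorems replace the schedule and assume positive utilities. We can instead keep an arbitrary election $\mathcal E$ and perturb it. Let $\mathcal E^{q,K}$ run $\mathcal E$ with probability $1-q$, where $0<q<1$. Otherwise, it starts in a uniformly chosen new state $(i,l)$, with $i\in N$ and $1\le l\le K$. This state offers the vectors $(l/K)\mathbf 1$ and $e_i$, and nothing is paid afterwards.

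**Proposition 3.1.** *As $K\to\infty$ and $q\to0$, at any rates, the continuation Core of $\mathcal E^{q,K}$ converges to the Nash profile of $\mathcal E$.*

The proof is in Appendix A.3. The added states do not depend on $\mathcal E$, which suggests that an election with enough variety may already contain suitable ones.

## 4 CORE CONVERGENCE IN RANDOM ELECTIONS

Fix integers $n,k\ge2$ and $H\ge1$, and a real number $\Gamma\ge1$.

**Definition 4.1.** A *diffuse random election of width $m$* has $H$ rounds and utilities in $[0,1]$. Round $H$ has $m$ *final states* with $k$ alternatives each, and all their utilities are independent and uniform on $[0,1]$. Every transition probability into a final state lies in $[1/(\Gamma m),\Gamma/m]$. The transitions and the earlier rounds are otherwise arbitrary, and are fixed before the final utilities are drawn.

Conditional on its kernel and earlier rounds, the cardinal generator of Anonymous (2027, Appendix H.1) with diffuse rows and $H\ge2$ satisfies this definition with $\Gamma=5$.

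For a set $X$ of profiles, let $R(X)=\sup_{u\in X}\|u-u^*\|$. We write $Y_m=\Theta_P(r_m)$ if, for every $\eta>0$, there is a $C$ such that $\Pr(r_m/C\le Y_m\le Cr_m)\ge1-\eta$ for all large $m$.

**Theorem 4.1.** *For every sequence of diffuse random elections of width $m\to\infty$, and every sequence $0\le\delta=\delta_m\to0$,*

$$R(\mathcal C)=\Theta_P\big(m^{-1/n}\big),\qquad R(\mathcal C_\delta)=\Theta_P\big(m^{-1/n}+\delta^{1/(n+1)}\big),\qquad R(\mathcal F)=\Theta_P(1).$$

*Proof sketch.* Efficiency makes a policy optimize one weight vector $\lambda$ at all final states, whereas its shares are computed from $w(u)$. Suppose that the normalized vectors differ by $r$. Then a fraction of order $r^n$ of the states lets the most underweighted voter block the $\lambda$-optimal choice. Such states appear once $mr^n$ is large. Conceding at all of them costs welfare of order $r^{n+1}$, which the grand coalition tolerates only up to order $\delta$. Conversely, we tilt the Nash objective toward one voter and repair the few states where a block could arise. The main difficulty is that both weight vectors depend on the sampled states. Appendix B gives the full proof.

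The second estimate shows that convergence is not an artifact of exact stability. The exponents also show its limits: the number of random states needed for a given accuracy grows exponentially with $n$.

## 5 CONCLUSION AND FUTURE WORK

Continuation claims were introduced so that some policy could be stable throughout an election. We showed that they also select an outcome. The Nash profile is the only one that is stable under every schedule of a positive problem, the only one robust to rare contingencies, and the limit of all stable profiles in wide random elections. We have not determined $D(u)$ in general at points that are not vertices, or the profiles that survive every schedule when $\mathcal U$ touches a coordinate hyperplane. The limiting shape of the rescaled set $m^{1/n}(\mathcal C-u^*)$ is also open.

## A OMITTED PROOFS FOR SECTION 3

For $x,y>0$, write $y-x=d^+-d^-$ in terms of positive and negative parts. Choose $\eta>0$ with $\eta d^+\le\min(x,y)$ coordinatewise. The *amendment from $x$ to $y$* is a first-round alternative that pays $\min(x,y)-\eta d^+$ and leads to its own second-round state $z$. There, *keep* pays $d^-+\eta d^+$ and *amend* pays $(1+\eta)d^+$. The totals over both rounds are $x$ and $y$, respectively.

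**Lemma A.1.** *Suppose that a policy with profile $u>0$ amends at $z$ with probability $s$. Put $w=w(u)$, $G=w\cdot d^+$, and $L=w\cdot d^-$. If $G>0$, then*

$$\mathrm{Dev}_z\ge\frac{(1+\eta)G}{(\eta+s)G+(1-s)L}. \tag{2}$$

*If $G=0$ or $\mathrm{Dev}_z\le1+\delta$, then $w\cdot y\le(1+\delta)\,w\cdot\big((1-s)x+sy\big)$.*

*Proof.* The continuation vector is $v=(\eta+s)d^++(1-s)d^-$, so the denominator of (2) is $w\cdot v$. The coalition $\{i:d_i^+>0\}$ has share $(\eta+s)G/(w\cdot v)$. Amending for certain multiplies each member's utility by $(1+\eta)/(\eta+s)$. This proves (2).

If $G>0$ and $\mathrm{Dev}_z\le1+\delta$, then $(1+\eta)G\le(1+\delta)w\cdot v$. Adding the nonnegative $w$-value of the first-round payment gives the second claim. If $G=0$, then $y\le x$ and that claim is immediate. □

### A.1 Proof of Theorem 3.1

For $y\in\mathcal U$, let $\mathcal E_y$ have one first-round state, which offers an amendment from each vertex of $\mathcal U$ to $y$. Its attainable set is $\mathcal U$. Averaging Lemma A.1 over the first-round lottery shows that

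$$w(u)\cdot y\le(1+\delta)\,w(u)\cdot u=(1+\delta)n\qquad\text{for all }u\in\mathcal C_\delta. \tag{3}$$

Take $y=u^*$. The inequality of arithmetic and geometric means gives $\prod_i(u_i^*/u_i)^{1/n}\le1+\delta$. For $\delta=0$, uniqueness of the Nash profile gives $u=u^*$, and (F3) completes the proof. □

### A.2 Proof of Theorem 3.2

Applying (3) with $y$ maximizing $w(u)\cdot y$ gives $D(u)\ge\mathrm{PF}(u)\ge1$.

For the upper bound, write $w=w(u)$ and choose a supporting $\lambda$ with $w\le\lambda\le\kappa(u)w$. In any election with attainable set $\mathcal U$, (F1) gives a $\lambda$-tight policy with profile $u$. At every state $z$ and for every $x\in\mathcal U(z)$, we have $w\cdot x\le\lambda\cdot x\le\lambda\cdot v\le\kappa(u)\,w\cdot v$. Now apply (F2).

Finally, let $u$ be a vertex and $1\le K<\kappa(u)$. No $\lambda$ in the compact box $w\le\lambda\le Kw$ supports $u$. By the minimax theorem, a single $y\in\mathcal U$ satisfies $\lambda\cdot(y-u)>0$ throughout this box. For the amendment from $u$ to $y$, this says that $G>KL$.

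Let the first round offer this amendment, and offer every other vertex as an immediate payment with nothing to follow. The attainable set is $\mathcal U$. Since $u$ is an extreme point and $y\ne u$, a policy with profile $u$ must choose the amendment and then keep. By (2), its deviation ratio is at least $(1+\eta)G/(\eta G+L)$, which exceeds $K$ for small $\eta$. □

### A.3 Proof of Proposition 3.1

Consider a policy in $\mathcal E^{q,K}$ that is blocked nowhere and has profile $u>0$. Normalize a supporting $\lambda>0$ to sum to one, and let $\hat w$ be $w(u)$ normalized in the same way.

Suppose that $\hat w_i>\lambda_i+1/K$. Choose $l$ with $\lambda_i<l/K<\hat w_i$. By (F1), the policy selects $(l/K)\mathbf 1$ at state $(i,l)$. Voter $i$ has share $\hat w_i$ there and blocks with $e_i$, a contradiction. Hence $\hat w_i\le\lambda_i+1/K$ for all $i$.

No singleton blocks at $z_0$, so $u_i\ge(1-q)\max_{x\in\mathcal U}x_i/n$, where $\mathcal U$ is the attainable set of $\mathcal E$. Thus, at any limit point $(u,\lambda)$ as $K\to\infty$ and $q\to0$, the profile $u$ is positive, belongs to $\mathcal U$, and is supported by $\lambda$. Moreover $\hat w\le\lambda$, and both vectors sum to one, so they are equal. By (1), $u=u^*$. The continuation Cores are bounded and, by (F3), nonempty, so they converge to $\{u^*\}$. □

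## B OMITTED PROOFS FOR SECTION 4

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n,k,H,\Gamma$. Put

$$\rho=m^{-1/n}+\delta^{1/(n+1)},\qquad\beta=\frac1{2\Gamma(k+1)},\qquad\tau=\frac{\beta}{4nH},\qquad\gamma=\frac{\tau}{10H}.$$

We take $m$ large, so that $\rho\le1$ and each of $m^{-1/2}$, $\sqrt\delta$, and $\delta$ is at most $\rho$.

Let $\xi_s\in[0,1]^{kn}$ be the *table* of utilities at final state $s$, and let $\xi=(\xi_1,\dots,\xi_m)$. We identify final alternatives with their utility vectors, which are positive almost surely. Call $z_0$ and the states before round $H$ *early*. From an early state, every policy reaches each final state with probability in $[1/(\Gamma m),\Gamma/m]$.

Let $\mathcal G$ be the event that, for every voter, her least utility at a final state averages at least $1/(2k+2)$ over the $m$ states. The mean of this least utility is $1/(k+1)$, so $\Pr(\mathcal G)\to1$. On $\mathcal G$, every early state has $\mathcal U(z)\subseteq[\beta,H]^n$. Hence $w(u)\in W:=[1/H,1/\beta]^n$ for all $u\in\mathcal U$. The choice of $\tau$ ensures that

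$$2\tau\sum_l\nu_l\le\nu_j/2\qquad\text{for all }\nu\in W,\ j\in N. \tag{4}$$

### B.1 Sensitivity and counting

**Lemma B.1.** *Let $\xi\in\mathcal G$.*

*(i) If $u\in\mathcal U$, $\Delta\ge0$, and $\lambda\cdot(u^*-u)\le\Delta$, then $\|u-u^*\|=O\big(\|\lambda-w(u)\|+\sqrt\Delta\big)$.*

*(ii) If $\xi'\in\mathcal G$ differs from $\xi$ in at most two tables, then $\|w^*(\xi)-w^*(\xi')\|=O(m^{-1/2})$.*

*Proof.* For $u,u'\in[\beta,H]^n$,

$$\big(w(u)-w(u')\big)\cdot(u'-u)=\sum_i\frac{(u_i'-u_i)^2}{u_iu_i'}\ge\frac{\|u-u'\|^2}{H^2}. \tag{5}$$

For (i), take $u'=u^*$. By (1), the left side is at most $\Delta+n\|\lambda-w(u)\|\,\|u-u^*\|$, and the claim follows.

For (ii), let $u,u'$ be the two Nash profiles. The change of tables moves the profile of each policy by at most $2\Gamma/m$. By (1), both $w(u)\cdot(u'-u)$ and $w(u')\cdot(u-u')$ are at most $O(1/m)$. Add these bounds and use (5). Finally, $w(\cdot)$ is Lipschitz on $[\beta,H]^n$. □

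We will count tables in a set that itself depends on all the tables. The next lemma does this by a switching argument. Its hypothesis is a form of replacement stability, as in Bousquet & Elisseeff (2002). In our application all sets are semialgebraic, so all events below are measurable.

**Lemma B.2.** *For $\xi\in\mathcal G$, let $A(\xi)$ and $B(\xi)$ be sets of tables. Suppose that $A(\xi)$ always has volume at least $p>0$, and that $A(\xi')\subseteq B(\xi)$ whenever $\xi,\xi'\in\mathcal G$ differ in at most two tables. Let $E$ be the event that $\xi\in\mathcal G$ and $\xi_s\in B(\xi)$ for at most $M$ indices $s$. Then $\Pr(E)\le(M+1)/(mp)$.*

*Proof.* Let $E_s$ consist of the configurations obtained from some $\xi\in E$ by replacing $\xi_s$ with an element of $A(\xi)$. Fix all tables other than the $s$th. If the resulting section of $E$ is nonempty, then the section of $E_s$ has volume at least $p$. Thus $\Pr(E_s)\ge p\Pr(E)$.

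Suppose that a configuration $\chi$ lies in $E_s$ for every $s$ in a nonempty set $I$, with witnesses $\xi^{(s)}\in E$. Fix $s\in I$. For every other $t\in I$, the two witnesses differ in at most two tables, so

$$\xi^{(s)}_t=\chi_t\in A(\xi^{(t)})\subseteq B(\xi^{(s)}).$$

Hence $|I|-1\le M$. It follows that $mp\Pr(E)\le\sum_s\Pr(E_s)\le M+1$. □

### B.2 The upper bounds in Theorem 4.1

**Step 1: approximate supporting weights.** Let $\xi\in\mathcal G$, and let $\pi$ have all deviation ratios at most $1+\delta$. Write $u=U(\pi)$ and $w=w(u)$. The grand coalition at $z_0$ gives $\max_{x\in\mathcal U}\min_iw_ix_i\le1+\delta$. By the minimax theorem, there is $\theta\ge0$ with $\max_i\theta_i=1$ such that the weights $\lambda_i=\theta_iw_i$ satisfy

$$\lambda\cdot(x-u)\le n\delta\qquad\text{for all }x\in\mathcal U. \tag{6}$$

Let $j$ minimize $\theta_j$, and put $t=1-\theta_j$. Lemma B.1(i) gives

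$$\|u-u^*\|=O(t+\rho)\qquad\text{and hence}\qquad\|w-w^*\|=O(t+\rho). \tag{7}$$

It remains to bound $t$.

**Step 2: test tables.** For $r\in(0,1]$, $\nu\in W$, and $h\in\{1,2,3\}$, let $T_h(j,r,\nu)$ be the set of tables whose first two alternatives $a,c$ satisfy

$$a\in[\tau,2\tau]^n,\qquad c_l\le\beta\gamma r/n\ \ (l\ne j),\qquad|\nu_jc_j-\nu\cdot a-5\gamma r|\le h\gamma r,$$

and whose other alternatives lie in $[0,\tau/2]^n$. For $h=1$ and given $a$, the last condition specifies an interval for $c_j$ of length $\Omega(r)$, which lies in $[0,1]$ by (4). Thus $T_1$ has volume $\Omega(r^n)$. Also, for $h\in\{1,2\}$,

$$\|\nu-\nu'\|\le\frac{\gamma r}{n+1}\quad\Longrightarrow\quad T_h(j,r,\nu)\subseteq T_{h+1}(j,r,\nu'). \tag{8}$$

**Step 3: a stable policy has few test tables.** Let $\Lambda$ be a sufficiently large number, and suppose that $\Lambda\rho\le r\le t$. We claim that at most $O(\delta m/r)$ final states have tables in $T_3(j,r,w)$.

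Consider such a state. Put $f=w_jc_j-w\cdot a$ and $g=\sum_{l\ne j}w_lc_l$, so that $2\gamma r\le f\le8\gamma r$ and $0\le g\le\gamma r$. Suppose that $\pi$ selects $a$ with probability above $1/2$. Its continuation vector $v$ is then positive, and $w\cdot v\le w\cdot a+(f+g)/2$. Hence $w_jc_j-w\cdot v\ge(f-g)/2\ge\gamma r/2$. Using $c$, the singleton $\{j\}$ obtains the deviation ratio

$$\frac{w_jc_j}{w\cdot v}\ge1+\frac{\beta\gamma r}{2n}>1+\delta,$$

a contradiction. So $\pi$ selects $a$ with probability at most $1/2$.

On the other hand, choose $i$ with $\theta_i=1$. Then $\lambda\cdot a\ge(1-t)w\cdot a+tw_ia_i$ and $\lambda\cdot c\le(1-t)w_jc_j+g$. Therefore

$$\lambda\cdot(a-c)\ge t\tau/H-f-g\ge\gamma r.$$

Every other alternative falls short of $a$ in $\lambda$-value by at least $w_i\tau/2\ge\gamma r$. Switching to $a$ at all these states thus raises $\lambda\cdot U$ by at least $\gamma r/(2\Gamma m)$ per state. The claim follows from (6).

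**Step 4: test tables are plentiful.** Suppose that $t\ge2\Lambda\rho$. Choose $r\in\{1,\frac12,\frac14,\dots\}$ with $r\le t<2r$, so that $r\ge\Lambda\rho$. By (7), $\|w-w^*\|=O(r)$. Hence a fixed finite set $\mathcal N\subset\mathbb R^n$ of size $O(1)$ contains a vector $b$ with $\|w-(w^*+rb)\|\le\gamma r/(n+1)$.

Let $\nu(\xi)$ be obtained by clipping each coordinate of $w^*(\xi)+rb$ to $[1/H,1/\beta]$. Clipping does not increase distances. By (8) and Step 3, at most $M=O(\delta m/r)$ tables lie in $T_2(j,r,\nu(\xi))$.

For fixed $(j,r,b)$, this last event does not refer to a policy. Apply Lemma B.2 with $A(\xi)=T_1(j,r,\nu(\xi))$ and $B(\xi)=T_2(j,r,\nu(\xi))$. Its inclusion hypothesis follows from Lemma B.1(ii) and (8), because $m^{-1/2}\le r/\Lambda$. The event therefore has probability

$$O\Big(\frac1{mr^n}+\frac{\delta}{r^{n+1}}\Big)=O\big((\rho/r)^n\big).$$

Summing over $j$, $b$, and dyadic $r\ge\Lambda\rho$ gives $O(\Lambda^{-n})$. So, with probability $1-O(\Lambda^{-n})-o(1)$, every policy in Step 1 has $t<2\Lambda\rho$. By (7), $R(\mathcal C_\delta)=O(\Lambda\rho)$. The other two upper bounds follow from $\mathcal C\subseteq\mathcal C_0$ and $R(\mathcal F)\le H$. □

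### B.3 The lower bounds in Theorem 4.1

For $\epsilon\in(0,1]$, let $u^\epsilon$ maximize $\epsilon\log u_1+\sum_i\log u_i$ on $\mathcal U$. It is supported by

$$\lambda=w(u^\epsilon)+(\epsilon/u_1^\epsilon)e_1.$$

On $\mathcal G$, Lemma B.1(i) shows that $\|u^\epsilon-u^*\|$ and $\|\lambda-w^*\|$ are $O(\epsilon)$. We first show that the profile does move by this order.

**Lemma B.3.** *There is a constant $\zeta>0$ such that, for every sequence $\epsilon=\epsilon_m\in[m^{-2/3},1]$, we have $\|u^\epsilon-u^*\|\ge\zeta\epsilon$ with probability $1-o(1)$.*

*Proof.* For $\nu\in W$, call a table *$\nu$-marginal* if its first two alternatives $a,c$ lie in $[\frac14,1]^n$, its other alternatives lie in $[0,\frac14)^n$, and $d=c-a$ satisfies $d_1\ge\tau$ and $-3\gamma\epsilon<\nu\cdot d<0$.

For fixed $\nu$, these conditions hold with probability $\Omega(\epsilon)$, even with the narrower window $\nu\cdot d\in[-2\gamma\epsilon,-\gamma\epsilon]$. Indeed, take $a\in[\frac34,\frac78]^n$ and $d_l\in[\tau,2\tau]$ for $l\ne2$. The window then specifies an interval for $d_2$ of length $\Omega(\epsilon)$, which lies in $[-\frac12,0]$ by (4).

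Apply the Chernoff bound to the narrower window at each of the $O(\epsilon^{-n})$ points of a $\gamma\epsilon/(2n)$-net of $W$. Since $\epsilon m\ge m^{1/3}$, with probability $1-o(1)$ there are $\Omega(\epsilon m)$ $\nu$-marginal tables for every $\nu\in W$ simultaneously.

Assume this event and $\mathcal G$, and take $\nu=w^*$. By (F1), a Nash-optimal policy selects $a$ at each marginal state. Suppose that $\|u^\epsilon-u^*\|<\zeta\epsilon$. For small $\zeta$, each marginal state has

$$\lambda\cdot d\ge-3\gamma\epsilon-O(\zeta\epsilon)+\epsilon\tau/H\ge\gamma\epsilon.$$

Switching all of them to $c$ shows that $\lambda\cdot(u^\epsilon-u^*)=\Omega(\epsilon^2)$. But (1) gives

$$\lambda\cdot(u^\epsilon-u^*)\le(\lambda-w^*)\cdot(u^\epsilon-u^*)=O(\zeta\epsilon^2),$$

a contradiction for small $\zeta$. □

Next we locate the possible deviations. For $v>0$, $w\in W$, and nonempty $S$, define $y=y_S(v,w)$ by

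$$y_i=\frac{v_i\,(w\cdot v)}{\sum_{l\in S}w_lv_l}\quad(i\in S),\qquad y_i=0\quad(i\notin S).$$

Then $w\cdot y=w\cdot v$. For $v\in(0,1]^n$, this makes the coordinates of $y$ $O(1)$. Replacing $w$ by $w'\in W$ changes the numerator and the denominator each by a factor of at most $1+H\|w-w'\|$, in either direction. Hence $y_S(v,\cdot)$ is $O(1)$-Lipschitz on $W$, uniformly in such $v$.

**Lemma B.4.** *Let $w=w(U(\pi))\in W$ and $v=V^\pi(z)>0$. Suppose that $w\cdot(x-v)\le\Delta$ on $\mathcal U(z)$. If $x\in\mathcal U(z)$ satisfies $\alpha_z(S)x_i\ge v_i$ for all $i\in S$, then $\|x-y_S(v,w)\|\le H\Delta$. In particular, no coalition blocks if $\Delta=0$. On $\mathcal G$, no coalition $S\ne N$ blocks at an early state if $\Delta<\beta/H$.*

*Proof.* We have $x\ge y$ and $w\cdot(x-y)\le\Delta$, which gives the bound. If $\Delta=0$, then $x=y$ and no inequality is strict. At an early state, any $j\notin S$ has $x_j\ge\beta$ and $y_j=0$. □

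**The fractional Core.** The profile $u^\epsilon$ is Pareto optimal, and $w(u^\epsilon)\cdot(x-u^\epsilon)\le O(\epsilon)$ on $\mathcal U$. For a small constant $\epsilon$, Lemma B.4 gives $u^\epsilon\in\mathcal F$ on $\mathcal G$. By Lemma B.3, $R(\mathcal F)=\Omega(1)$ with probability $1-o(1)$.

For the continuation Cores, fix a small $\sigma\in(0,1)$, set $\epsilon=\sigma\rho$, and work on $\mathcal G$.

**Step 1: the policy.** Start from a $\lambda$-tight policy with profile $u^\epsilon$. It randomizes at a final state only if two alternatives there have the same $\lambda$-value. Almost surely this happens at fewer than $n$ states, since any $n$ differences of alternatives taken from distinct final states are linearly independent. Resolve these lotteries in favor of one $\lambda$-optimal alternative each. The policy remains $\lambda$-tight.

Now let $Z$ be any set of final states with

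$$|Z|<m(\rho/2)^n. \tag{9}$$

Obtain $\pi$ by choosing the lotteries at $Z$ to maximize Nash welfare, with all other choices fixed. Write $u=U(\pi)$ and $w=w(u)$. Then

$$\|u-u^\epsilon\|\le\Gamma(n+|Z|)/m=O(\rho^n)=o(\epsilon). \tag{10}$$

So, for large $m$, the vectors $w$, $\lambda$, and $w^*$ are within $O(\epsilon)$ of each other, uniformly in $Z$. By the first-order condition, the lottery at each state of $Z$ maximizes $w$-value. By Lemma B.4, no coalition blocks there.

**Step 2: critical states.** Call a final state *critical* if it has an alternative $a$, a mixture $x$ of its other alternatives, and a nonempty $S\ne N$ such that

$$\|x-y_S(a,w^*)\|\le K\epsilon,\qquad w^*\cdot(c-a)\le K\epsilon\ \text{ for every alternative }c. \tag{11}$$

We claim that, for a suitable constant $K$, a final state outside $Z$ can be blocked only if it is critical.

At such a state, $\pi$ selects a $\lambda$-optimal alternative $a>0$. This gives the second condition in (11), and likewise $w\cdot(c-a)\le O(\epsilon)$ for all $c$. It also shows that $N$ cannot block. If $S\ne N$ blocks with $x$, then its share is below one, so $x_i>a_i$ on $S$. Removing $a$ from the mixture and renormalizing does not decrease these coordinates. We may therefore assume that $x$ does not use $a$. Lemma B.4 and the Lipschitz bound on $y_S$ now give the first condition.

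The constant $K$ depends on neither $Z$ nor $\sigma$. From now on, $Z$ is the set of critical states. Provided that (9) holds, $\pi$ is blocked at no final state.

**Step 3: few states are critical.** We show that $\Pr(\mathcal G\text{ and }s\text{ is critical})=O(\sigma\rho^n)$ for each final state $s$.

Fix the other tables. We may assume that some value of $\xi_s$ completes them to a configuration in $\mathcal G$. Let $\nu$ be the vector $w^*$ of one such completion. By Lemma B.1(ii), $\|w^*-\nu\|=O(\rho)$ for every completion in $\mathcal G$.

In (11), write $x=\sum_{l=1}^{k-1}p_lc^l$ with $p_1\ge1/k$, and pick $j\notin S$. There are $O(1)$ choices of $S$, $j$, and the labeling of the alternatives. Fix them and condition on $a$. Then (11) implies

$$c^1_j=O(\epsilon),\qquad\|x-y_S(a,\nu)\|=O(\rho), \tag{12}$$

$$p_lc^l_j=O(\rho),\qquad p_l\,|\nu\cdot(c^l-a)|=O(\rho)\qquad(l\ge2). \tag{13}$$

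For the last bound, note that each term $p_l\,\nu\cdot(c^l-a)$ is at most $O(\rho)$, while their sum $\nu\cdot(x-y_S(a,\nu))$ is at least $-O(\rho)$.

Round each $p_l$ with $l\ge2$ down to $q_l\rho$, where $q_l\ge0$ is an integer, and add the remainders to $p_1$. Bounds (12) and (13) persist. For fixed integers $q_l$, each $c^l$ with $l\ge2$ satisfies (13) with probability $O((1+q_l)^{-2})$. Indeed, the first bound restricts its $j$th coordinate, and the second then restricts another coordinate. Given these alternatives, (12) confines $c^1$ to a box with one side $O(\epsilon)$ and the remaining sides $O(\rho)$. The total probability is therefore at most

$$O(\epsilon\rho^{n-1})\Big(\sum_{q\ge0}(1+q)^{-2}\Big)^{k-2}=O(\sigma\rho^n).$$

By Markov's inequality, $\mathcal G$ and (9) both hold with probability $1-O(\sigma)-o(1)$.

**Step 4: early states.** At each state of $Z$, the $w$-optimal lottery loses at most $O(\epsilon)$ in $\lambda$-value. Hence, at every early state $z$, with $v=V^\pi(z)$,

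$$\lambda\cdot(x-v)\le O(\epsilon|Z|/m)\qquad\text{for all }x\in\mathcal U(z).$$

In particular $w\cdot(x-v)\le O(\epsilon)$. For large $m$, Lemma B.4 thus rules out blocking by any $S\ne N$.

If $Z=\varnothing$, then $\pi$ is $\lambda$-tight, so $N$ cannot block either, and $u\in\mathcal C$. When $\delta=0$, (9) forces this case.

If $Z\ne\varnothing$, then (9) gives $m^{-1/n}<\rho/2$, and so $\rho<2\delta^{1/(n+1)}$. The deviation ratio of the grand coalition is at most

$$\max_{x\in\mathcal U(z)}\frac{\lambda\cdot x}{\lambda\cdot v}\le1+O(\sigma\rho^{n+1})\le1+O(\sigma\delta).$$

For small $\sigma$, it follows that $u\in\mathcal C_\delta$.

Finally, Lemma B.3 and (10) give $\|u-u^*\|\ge\zeta\sigma\rho/2$, outside a further event of probability $o(1)$. Thus $R(\mathcal C_\delta)\ge\zeta\sigma\rho/2$ with probability $1-O(\sigma)-o(1)$, and the same holds for $R(\mathcal C)$ with $\rho=m^{-1/n}$. Since $\sigma$ can be arbitrarily small, Theorem 4.1 follows. □
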